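# Size Limits for Optimal Groups in the Competitive Layer Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a group formed by the Competitive Layer Model (CLM) can be. For the interaction $\exp(-d^2/2R)-k$ we prove that, in a global energy minimum with an unused layer, every group has diameter at most $\pi\sqrt{R/k}$ and is no more spread out than a cosine distribution. For $k\le 2/5$ and sufficiently strong input coupling we construct binary dot patterns whose optimal group comes within $4\sqrt R$ of this diameter. For convex, decreasing interaction profiles we find the supremum of the diameters exactly, in terms of the top eigenvalue of an integral operator.

## 1 Introduction

A network that groups features by proximity should come with a rule that relates its parameters to the size of its groups. The CLM [4,9] binds features through a lateral interaction which is excitatory at short distances and tends to a negative constant $-k$ at long distances. Wersing, Steil and Ritter [9] proved that the network converges and that its attractors assign each feature to at most one layer. They also reported from simulations that a Gaussian interaction yields compact clusters on the scale of its range. Their theorems do not address size, and the later analysis [10] concerns convergence, attractors and annealing. Here we determine how much of the observation on size can be made into a guarantee.

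The closest results come from graph clustering. For strong input coupling the CLM energy becomes that of the constant Potts model [7], also known as LambdaCC [8]. In an optimal cluster of that model every cut has density at least $k$. This is our starting point, and the scale $k^{-1/2}$ already appears in the ring of cliques studied in [7]. There are also bounds on the number of nodes in a community [3], a diameter bound of two for cluster editing [1], and the observation that clustering objectives tend to break up extended structures [5]. We know of no sharp bound on spatial extent for interactions that decay smoothly with distance.

The expected answer can be guessed as follows. For a slowly varying probability density $\rho$ on a line, the Gaussian excitation across a point is about $R\rho^2$. If a fraction $a$ of the mass lies to the left, the inhibition across that point is $ka(1-a)$. Integrating $R\rho^2\ge ka(1-a)$ gives the length $\pi\sqrt{R/k}$. This is the classical passage from an isoperimetric profile to a diameter (compare [2]). But actual inputs consist of isolated points of arbitrary intensity, and a suitable arrangement of clumps and gaps might do better than any smooth density.

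We show that no arrangement exceeds this length, for any $k$, in a global energy minimum with an unused layer. The proof locates a weak cut by a maximum principle. The main difficulty is that the Gaussian is concave near zero. We then construct patterns which show that the bound is asymptotically sharp as $k\to0$.

## 2 Model Architecture

There are $N$ features $r$ with intensities $h_r$, situated in a metric space with distance $d$. Each feature has an activity $x_{r\alpha}\ge0$ in each of $L$ layers. The network descends the energy

$$E=\frac{J_1}{2}\sum_r\Big(\sum_\alpha x_{r\alpha}-h_r\Big)^2-\frac12\sum_\alpha\sum_{r,r'}f_{rr'}x_{r\alpha}x_{r'\alpha},\tag{1}$$

where $f$ is symmetric. A *ground state* is a global minimum of $E$. One exists under the convergence condition $J_1>\max_r\sum_{r'}\max(f_{rr'},0)$ of [9].

The *group* of a layer $\alpha$ is the set of features with $x_{r\alpha}>0$. We weight its members by their activities, normalized to sum to one. A layer without activity is *spare*. If all $f_{rr}>0$, then $E$ is strictly concave along a transfer of activity between two neurons of one feature. A ground state then has at most one active neuron per feature, so $L>N$ guarantees a spare layer.

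A *profile* is a function $g\in C^1[0,\infty)$ with $g(0)=1$, $g'<0$ on $(0,\infty)$ and $g(\infty)=0$. We assume

$$f_{rr'}\le g(d(r,r'))-k\quad(r\ne r'),\qquad 0<k<1.\tag{2}$$

The point interaction of [9] satisfies (2) with equality for $g(s)=e^{-s^2/2R}$, so its unit of length is $\sqrt R$. The edge interaction of [9] satisfies (2) for $g(s)=e^{-s^2/R}$, with equality for parallel edges.

Consider a group $G$ in layer $\alpha$ of a ground state with a spare layer. Moving a subset $A\subset G$ to the spare layer changes $E$ by

$$\sum_{r\in A,\ r'\in G\setminus A}f_{rr'}x_{r\alpha}x_{r'\alpha},$$

and this must be nonnegative. Let $\psi$ be a 1-Lipschitz real function on the features, such as a coordinate, and let $\mu$ be its weighted distribution on $G$. Choosing $A=\{\psi<t\}$ and using (2), we obtain

$$\Phi_\mu(t):=\iint_{y<t<z}g(z-y)\,d\mu(y)\,d\mu(z)\ \ge\ k\,a(1-a),\qquad a=\mu(-\infty,t),\tag{3}$$

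whenever $t$ is not an atom of $\mu$. Our upper bounds use only (3).

## 3 Comparison and Size Analysis

The following theorem limits the spread of a group, whatever the intensities and the input coupling.

**Theorem 1.** *Assume (2) with $g(s)=e^{-s^2/2R}$, and let $G$ be a group of a ground state with a spare layer. Let $\mu$ be the weighted distribution on $G$ of a 1-Lipschitz function, shifted to have mean zero. Then for every convex $\chi:\mathbb R\to\mathbb R$,*

$$\int\chi\,d\mu\ \le\ \frac12\int_{-\pi/2}^{\pi/2}\chi\big(\theta\sqrt{R/k}\big)\cos\theta\,d\theta.\tag{4}$$

*In particular, $\mu$ has variance at most $(\pi^2/4-2)R/k$, and $G$ has diameter at most $\pi\sqrt{R/k}$.*

We prepare the proof with two lemmas. For a measure $m$ put $U_m(s)=\int(s-y)_+\,dm(y)$, and write $m\preceq m'$ if $U_m\le U_{m'}$ everywhere. For probability measures with bounded support and equal means this is the convex order: $m\preceq m'$ holds if and only if $\int\chi\,dm\le\int\chi\,dm'$ for all convex $\chi$ [6, Sect. 3.A].

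Given a point $t$, let $\mu_-$ and $\mu_+$ be the images of the parts of $\mu$ to the left and right of $t$ under $y\mapsto|y-t|$. Then $\Phi_\mu(t)=B_g(\mu_-,\mu_+)$, where

$$B_g(m_-,m_+)=\iint g(\xi+\eta)\,dm_-(\xi)\,dm_+(\eta).$$

**Lemma 1.** *Let $\mu,\nu$ be probability measures with bounded support and equal means, and let $\nu$ have no atoms. If $\mu\not\preceq\nu$, there is a point $t$, not an atom of $\mu$, such that*

$$\mu(-\infty,t)=\nu(-\infty,t)\in(0,1),\qquad \mu_-\preceq\nu_-,\qquad\mu_+\preceq\nu_+ .$$

*Proof.* The function $Z=U_\mu-U_\nu$ has compact support and a positive maximum, say at $t$. Its one-sided derivatives there give

$$\mu(-\infty,t)\ge\nu(-\infty,t)\ge\mu(-\infty,t].$$

So all three numbers are equal. Their value cannot be $0$ or $1$, since either would imply $Z(t)=0$. Finally, for $s\ge0$,

$$U_{\mu_\pm}(s)-U_{\nu_\pm}(s)=Z(t\pm s)-Z(t)\le0.\qquad\square$$

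A convex profile and its translates are positive mixtures of the functions $\xi\mapsto(s-\xi)_+$. Replacing one argument of $B_g$ at a time therefore gives

$$m_\pm\preceq m'_\pm\quad\Longrightarrow\quad B_g(m_-,m_+)\le B_g(m'_-,m'_+)\qquad(g\text{ convex}).\tag{5}$$

For the Gaussian we need the following substitute.

**Lemma 2.** *Let $g(s)=e^{-s^2/2}$ and $\beta\ge0$. If measures on $[0,\infty)$ satisfy $m_-\preceq(1-\beta\xi)_+\,d\xi$ and $m_+\preceq(1+\beta\eta)\,d\eta$, then $B_g(m_-,m_+)\le1$.*

*Proof.* **Step 1: large slopes.** The convolution of the two reference densities is

$$Q(s)=\begin{cases}s-\beta^2s^3/6,&\beta s\le1,\\ s/2+1/(3\beta),&\beta s\ge1.\end{cases}$$

It is nonincreasing in $\beta$ and at most $s$. We have $\int_0^\infty sg=1$ and $\int_0^5s^3g=2-27e^{-25/2}>1.98$. Hence the reference measures give the value

$$B_0:=\int_0^\infty gQ\ \le\ 1-0.33\min(\beta,1/5)^2.\tag{6}$$

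Let $\tilde g$ equal $e^{-1/2}(2-s)$ on $[0,1]$ and $g$ elsewhere. It is convex, $\tilde g\ge g$, and $\int_0^\infty s(\tilde g-g)=\frac53e^{-1/2}-1<0.011$. For $\beta\ge1/5$, applying (5) to $\tilde g$ gives

$$B_g(m_-,m_+)\le\int_0^\infty\tilde gQ\le1-0.0132+0.011<1.$$

From now on let $\beta\le1/5$.

**Step 2: an auxiliary estimate.** Put $K=g^{(4)}=(s^4-6s^2+3)g$. On $[0,\infty)$ it is negative exactly between $s_1=(3-\sqrt6)^{1/2}$ and $s_2=(3+\sqrt6)^{1/2}$. Define the convex function

$$H(\xi)=\int_\xi^\infty\frac{K_+(s)}{s}\,\frac{(s-\xi)^2}{2}\,ds .$$

We claim that

$$H\le\tfrac45g\ \text{ on }[0,s_2],\qquad H\le g\ \text{ on }[s_2,\infty).\tag{7}$$

The second bound follows from $1/s\le1/\xi$ and $\int_\xi^\infty K(s)(s-\xi)^2/2\,ds=\xi g(\xi)$.

For the first bound write $g_2=g(s_2)$. Since $sK$ has the primitive $(1+2s^2-s^4)g$,

$$2H(0)=4(\sqrt6-2)g(s_1)-1+4(\sqrt6+2)g_2=1.532\ldots<\tfrac85 .$$

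Moreover,

$$\int_{s_2}^\infty sK=4(\sqrt6+2)g_2,\qquad\int_{s_2}^\infty K=\sqrt6\,s_2g_2,$$

$$\int_{s_2}^\infty\frac Ks=(\sqrt6-1)g_2+3\int_{s_2}^\infty\frac gs<1.9\,g_2 .$$

The last inequality uses $\int_c^\infty g/s\le\frac12g(c)\big(c^{-2}+(c^2+4)^{-1}\big)$, which is checked by differentiating in $c$. For $\xi=s_2-\tau\in[1,s_2]$ these integrals give

$$H(\xi)\le g_2\big(4+2\sqrt6-\sqrt6\,s_2\xi+0.95\,\xi^2\big)\le g_2\big(0.73+1.29\,\tau+0.95\,\tau^2\big).$$

On the same interval $(s_2+\xi)/2>5/3$, so

$$\tfrac45g(\xi)=\tfrac45g_2e^{\tau(s_2+\xi)/2}\ge\tfrac45g_2e^{5\tau/3}\ge g_2\big(0.8+1.33\,\tau+1.11\,\tau^2\big).$$

This proves (7) on $[1,s_2]$. On $[0,1]$ the function $\frac45g-H$ is concave and nonnegative at both ends, which completes the proof of (7).

**Step 3: small slopes.** Let $p$ and $q$ be the functions $U$ of the two reference measures. Thus $p(\xi)\le\xi^2/2$ and $q(\eta)=\eta^2/2+\beta\eta^3/6$. By hypothesis

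$$U_{m_-}=p-u,\qquad U_{m_+}=q-v,\qquad 0\le u\le p,\quad0\le v\le q.$$

Write $s=\xi+\eta$. Taylor's formula in each variable gives

$$B_g(m_-,m_+)=\int_0^\infty\!\!\int_0^\infty K(s)\,(p-u)(\xi)\,(q-v)(\eta)\,d\xi\,d\eta .$$

We expand the product and bound its quadratic term by $Kuv\le K_+\big(\frac\xi s\,uq+\frac\eta s\,pv\big)$. This yields

$$B_g(m_-,m_+)\le B_0+\int_0^\infty uX+\int_0^\infty vY,$$

where

$$X(\xi)=\int_0^\infty\Big(\frac\xi sK_+(s)-K(s)\Big)q(\eta)\,d\eta,\qquad Y(\eta)=\int_0^\infty\Big(\frac\eta sK_+(s)-K(s)\Big)p(\xi)\,d\xi .$$

Integration by parts, (7) and the inequality $\xi\int_\xi^\infty g\le g(\xi)$ show that

$$X(\xi)=\xi H(\xi)+\beta\xi\int_\xi^\infty H-(\xi+\beta)g(\xi)\le0 .$$

For $\eta\ge s_2$ the integrand of $Y$ is nonpositive. For $\eta<s_2$ we use

$$\int_0^\infty K(s)p(\xi)\,d\xi=\int_0^\infty g''(s)(1-\beta\xi)_+\,d\xi\ge(\eta-\beta)g(\eta).$$

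Together with (7) this gives

$$Y(\eta)\le\eta H(\eta)-(\eta-\beta)g(\eta)\le(\beta-\eta/5)g(\eta).$$

Thus $Y$ can be positive only for $\eta<5\beta\le1$, where $v\le q\le\frac8{15}\eta^2$. Therefore

$$\int_0^\infty vY\le\frac8{15}\int_0^{5\beta}\eta^2\Big(\beta-\frac\eta5\Big)d\eta=\frac{50}{9}\beta^4\le\frac29\beta^2 .$$

By (6), $B_g(m_-,m_+)\le1-0.33\beta^2+\frac29\beta^2\le1$. □

*Proof of Theorem 1.* Rescale to $R=1$ and fix $\omega>0$ with $\omega^2<k$. Let $\nu$ have the density $\rho(y)=\frac\omega2\cos\omega y$ on $|y|\le\pi/(2\omega)$. With $a=\nu(-\infty,t)$ we have $\rho(t)^2=\omega^2a(1-a)$.

Suppose that $\mu\not\preceq\nu$, and take $t$ from Lemma 1. After a reflection we may assume $\beta=\rho'(t)/\rho(t)\ge0$. Since $\rho$ is concave on its support,

$$\rho(t-\xi)\le\rho(t)(1-\beta\xi)_+,\qquad\rho(t+\eta)\le\rho(t)(1+\beta\eta).$$

So Lemma 2 applies to $\mu_\pm/\rho(t)$ and gives

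$$\Phi_\mu(t)\le\rho(t)^2=\omega^2a(1-a)<ka(1-a).$$

This contradicts (3). Hence $\mu\preceq\nu$, and (4) follows as $\omega^2\to k$.

The choice $\chi(y)=y^2$ gives the variance bound. The choice $\chi(y)=(|y|-\frac\pi2\sqrt{R/k})_+$ confines $\mu$ to an interval of length $\pi\sqrt{R/k}$. For $\psi=d(r_0,\cdot)$ with $r_0\in G$, this bounds the diameter. □

The theorem yields a lower bound on the number of layers in use. If a layer is spare, every feature with $h_r>0$ is active somewhere, since otherwise activating it in that layer would lower $E$. So an input with $n$ such features at mutual distances above $\pi\sqrt{R/k}$ occupies at least $\min(n,L)$ layers in every ground state.

For convex profiles we can replace the cosine by an exact extremal distribution. Given any profile $g$ and a length $\ell$, consider the operator

$$(T\rho)(y)=\frac12\int_0^\ell\big|g'(|y-z|)\big|\,\rho(z)\,dz\qquad\text{on }L^2[0,\ell].$$

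Its kernel is continuous, symmetric and positive off the diagonal. By the Perron–Frobenius–Jentzsch theorem its largest eigenvalue $\lambda(\ell)$ is simple and has a positive continuous eigenfunction $\rho$. Simplicity makes $\rho$ symmetric about $\ell/2$. We normalize $\nu_\ell=\rho\,dy$ to be a probability measure.

Rescaling the interval shows that $\lambda$ is continuous, and positivity shows that it is strictly increasing. It tends to $0$ as $\ell\to0$. It tends to $1$ as $\ell\to\infty$, because the kernel has integral one over the line and we may test with a constant. We can therefore define $\ell_g(k)$ by

$$\lambda(\ell_g(k))=1-k .$$

The measure $\nu_\ell$ balances excitation and inhibition at every point. With $k'=1-\lambda(\ell)$,

$$\Phi_{\nu_\ell}(t)=k'a(1-a),\qquad a=\nu_\ell(-\infty,t).\tag{8}$$

To see this, put $P(y)=\int_0^\ell\operatorname{sgn}(z-y)\big(g(|z-y|)-k'\big)\rho(z)\,dz$. Then $P'=2T\rho-2(1-k')\rho=0$, and $P(\ell/2)=0$ by symmetry, so $P=0$. The difference of the two sides of (8) vanishes at $t=0$ and has derivative $\rho P$.

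**Theorem 2.** *Assume (2) with a convex profile $g$. Then every group of a ground state with a spare layer has diameter at most $\ell_g(k)$.*

*Proof.* Suppose that $d(r_0,r_1)>\ell>\ell_g(k)$ for two members of a group. Then $k'=1-\lambda(\ell)<k$. The distribution $\mu$ of $d(r_0,\cdot)$ does not fit in an interval of length $\ell$. Hence $\mu\not\preceq\nu$, where $\nu$ is the translate of $\nu_\ell$ with the same mean. At the point given by Lemma 1, (5) and (8) yield

$$\Phi_\mu(t)\le\Phi_\nu(t)=k'a(1-a)<ka(1-a),$$

contrary to (3). □

For example, $g(s)=e^{-s}$ has $\rho(y)\propto\cos\omega(y-\ell/2)$, with $\lambda=1/(1+\omega^2)$ and $\omega\tan(\omega\ell/2)=1$. This gives

$$\ell_g(k)=2\sqrt{(1-k)/k}\,\arccos\sqrt k .$$

## 4 Extremal Patterns for Perceptive Grouping Tasks

We now construct inputs that approach these limits. They are binary dot patterns, and they can follow any prescribed arc.

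**Theorem 3.** *Let $g$ be any profile, $f_{rr'}=g(d(r,r'))-k$ with $0<k<1$, and $L\ge2$. Let $\gamma$ be a simple arc of length $\ell<\ell_g(k)$ in Euclidean space. For all sufficiently large $N$ there are $N$ distinct points on $\gamma$, including both ends, with the following property. If all $h_r=1$ and $J_1$ is sufficiently large, every ground state consists of one group containing all $N$ points.*

Equation (8) controls only cuts at a single point of the arc. The next lemma extends this control to all partitions.

**Lemma 3.** *Let the numbers $w_{ij}$, $1\le i<j\le N$, be nondecreasing in $i$ and nonincreasing in $j$. Suppose that $\sum_{i\le n<j}w_{ij}=0$ for $1\le n<N$. Then for every partition of $\{1,\dots,N\}$, the sum of $w_{ij}$ over the separated pairs is nonnegative.*

*Proof.* We use induction on $N$, the case $N=1$ being trivial. The positive and negative parts of the first row have the same sum, $S=\sum_jw^+_{1j}=\sum_jw^-_{1j}$. If $S=0$ we delete the index $1$. Otherwise put

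$$w'_{ij}=w_{ij}-w^+_{1i}w^-_{1j}/S\qquad(2\le i<j\le N).$$

Since $w^+_{1i}$ is nonincreasing and $w^-_{1j}$ is nondecreasing, $w'$ has the same monotonicity as $w$.

Let $\delta_{ij}$ be $1$ for separated pairs and $0$ otherwise. The positive entries of the first row precede the negative ones, so

$$\sum_{1\le i<j}w_{ij}\delta_{ij}-\sum_{2\le i<j}w'_{ij}\delta_{ij}=\sum_{2\le i<j}\frac{w^+_{1i}w^-_{1j}}{S}\,(\delta_{1i}+\delta_{ij}-\delta_{1j}).$$

The right side vanishes for a partition into an initial and a final segment. Hence $w'$ satisfies the hypotheses of the lemma. For every partition the right side is nonnegative by the triangle inequality, which completes the induction. □

*Proof of Theorem 3.* We have $k'=1-\lambda(\ell)>k$. Divide $[0,\ell]$ into consecutive intervals $I_1,\dots,I_N$ of $\nu_\ell$-measure $1/N$, and put

$$w_{ij}=N^2\iint_{I_i\times I_j}\big(g(z-y)-k'\big)\,d\nu_\ell(y)\,d\nu_\ell(z).$$

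By (8) and the monotonicity of $g$, Lemma 3 applies to $w$.

Choose distinct $t_i\in I_i$ with $t_1=0$ and $t_N=\ell$, and place feature $i$ at arc length $t_i$ on $\gamma$. The maximal length of the $I_i$ tends to zero as $N$ grows. For large $N$, uniform continuity therefore gives

$$f_{ij}\ge g(t_j-t_i)-k>w_{ij}\qquad(i<j).$$

Thus, for every partition into at least two parts, the sum of $f_{ij}$ over the separated pairs is strictly positive.

Now fix $N$, take a ground state, and write $\bar x_r=\sum_\alpha x_{r\alpha}$. We compare with the state that has activity one throughout a single layer. Since $|f_{rr'}|\le1$, this gives

$$J_1\|\bar x-h\|^2\le N\|\bar x\|^2+N^2 .$$

So $\bar x\to h$ as $J_1\to\infty$, uniformly over ground states. As $f_{rr}>0$, for large $J_1$ every feature is active in exactly one layer. Merging all layers lowers $E$ by the sum of $f_{ij}\bar x_i\bar x_j$ over the separated pairs. There are finitely many partitions, so for large $J_1$ this sum is positive unless there is only one group. □

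Taking $\gamma$ straight shows that Theorem 2 is exact: for a convex profile, $\ell_g(k)$ is the supremum of the possible diameters. It remains to compare the construction with Theorem 1.

**Theorem 4.** *Let $g(s)=e^{-s^2/2R}$.*

*i) If $k\le2/5$, then $\ell_g(k)>\ell_k:=(\pi/\sqrt k-4)\sqrt R$. Hence Theorem 3 produces an optimal group of diameter $\ell_k$.*

*ii) As $k\to0$, the measure $\nu_{\ell_k}$, centered and multiplied in scale by $\sqrt{k/R}$, converges weakly to $\frac12\cos\theta\,d\theta$ on $[-\pi/2,\pi/2]$.*

*Proof.* Let $R=1$, and center all intervals at zero.

i) Put $\omega^2=k/(1-k/2)\le1/2$ and $\ell=\pi/\omega-\pi$. The function $\phi(y)=\cos\omega y$ is positive on $I=[-\ell/2,\ell/2]$. Its convolution with $\frac12|s|g(|s|)$ over the whole line is $c\phi$, where

$$c=\int_0^\infty sg(s)\cos\omega s\,ds\le1-\omega^2+\omega^4/3\le1-k .$$

Let $y\in I$ and $b=\ell/2-y$. Twice the contribution to this convolution from the right of $I$ is

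$$\int_0^\infty(b+s)g(b+s)\sin\big(\omega(\tfrac\pi2-s)\big)\,ds\ \ge\ g(b)\Big(\sin\frac{\omega\pi}2-\omega\sqrt{\pi/2}\Big).$$

Here we integrated by parts and used $g(b+s)\le g(b)g(s)$. The last bracket is concave in $\omega$, zero at $\omega=0$ and positive at $\omega^2=1/2$, so it is nonnegative. The same argument applies on the left of $I$.

Hence $T\phi\le(1-k)\phi$ on $I$. Pairing with the positive eigenfunction gives $\lambda(\ell)\le1-k$. Therefore

$$\ell_g(k)\ge\pi\sqrt{1/k-1/2}-\pi>\pi/\sqrt k-4 .$$

ii) Let $k'=1-\lambda(\ell_k)>k$. Theorem 3 gives a group of diameter $\ell_k$ for every inhibition below $k'$. Theorem 1 then implies $k'\le\pi^2/\ell_k^2$, so $k'/k\to1$.

The weighted distributions of the groups in Theorem 3 tend to $\nu_{\ell_k}$ if we let first $J_1$ and then $N$ grow. Thus $\nu_{\ell_k}$ satisfies (4). Any weak limit $\nu$ of the rescaled measures is therefore symmetric and dominated by the cosine distribution in convex order. In particular it has no atoms at $\pm\pi/2$.

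Let $\chi$ be smooth with compact support in $(-\pi/2,\pi/2)$, and set $\phi(y)=\chi(\sqrt k\,y)$. Taylor's formula gives, uniformly for small $k$,

$$T\phi(y)=\phi(y)+k\chi''(\sqrt k\,y)+O(k^{3/2}).$$

Since $\int T\phi\,d\nu_{\ell_k}=(1-k')\int\phi\,d\nu_{\ell_k}$, we obtain $\int(\chi''+\chi)\,d\nu=0$. Symmetry and normalization now force $d\nu=\frac12\cos\theta\,d\theta$. □

So the cosine distribution in (4) cannot be improved as $k\to0$, and neither can the constants for diameter and variance. For the value $k=0.1$ used in [9], the supremum of the diameters lies between $6.54\sqrt R$ and $9.94\sqrt R$, by the proof of i) and Theorem 1. In comparison, two dots excite each other only up to a distance of about $2.15\sqrt R$. Using parallel edges in place of dots gives the same results for the edge interaction, with $R/2$ in place of $R$.

Two further examples show that hypotheses of Section 3 are needed. Both use the Gaussian point interaction with $R=1$.

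- *The diameter bound does not extend to all attractors.* Let $k<1/2$ and $J_1>2$. Put two unit dots, at any distance, in one layer with activities $x=J_1/(J_1-f_{11}-f_{12})$. The Hessian of $E$ in these two activities is positive definite. In every other activity, $E$ has the derivative $(f_{11}+f_{12})x>0$. This is a strict local minimum, however many layers are spare.

- *Theorem 2 needs convexity.* Let $k=1-\varepsilon$. Take a dot at $0$ and two sufficiently faint dots at $\pm c$, where $g(c)>k$. Every nontrivial partition has positive cost, so for large $J_1$ they form one group. Its diameter can approach $2\sqrt{2\ln(1/k)}\sim\sqrt{8\varepsilon}$. But a constant test function gives $\lambda(\ell)\ge\ell^2g(\ell)/6$, so $\ell_g(k)\le(1+o(1))\sqrt{6\varepsilon}$ as $\varepsilon\to0$.

## 5 Conclusion

In a ground state with a spare layer, the Gaussian CLM forms no group of diameter above $\pi\sqrt{R/k}$, regardless of the intensities, the dimension and the input coupling. For $k\le2/5$ and strong input coupling, binary patterns attain this limit to within $4\sqrt R$, and an optimal group can follow any arc of that slightly smaller length. A guarantee of compact clusters in terms of the range alone is therefore impossible. For convex profiles the extremal diameter is exactly $\ell_g(k)$. We have not determined its exact value for the Gaussian at fixed $k$.

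The bounds concern ground states, which the dynamics need not reach. When an attractor with a spare layer violates them, the proofs identify a threshold cut that lowers its energy.
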